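\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{braket}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Sel}{\operatorname{Sel}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vac}{\varnothing}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\begin{document}

\title{Approximate Superactivation of Every Order: \\ \Large{Qubits from Forgetful Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A qubit of communication can be assembled from two kinds of ingredient, ebits and zero-bits, and Hayden and Penington asked whether a similar decomposition lies behind superactivation. We show that noisy channels supply an unlimited number of distinct ingredients. For every $J, r \geq 1$ and $\varepsilon > 0$ we construct $J+1$ explicit finite-dimensional channels, one use of each of which transmits $r$ qubits with error at most $\varepsilon$. If any one of the channels is withheld, the others jointly have \emph{classical} capacity at most $\varepsilon$, even for inputs entangled over arbitrarily many uses. For fixed $J$ the channels act on a number of qubits polynomial in $r$ and $1/\varepsilon$. Every nontrivial monotone access structure can be realised by channels in the same approximate sense. It follows that no finite list of nonnegative additive resources can order channels by their classical, private or quantum capacity. The construction starts from an explicit code that compresses its input while keeping every small subspace correctable. The code and its transpose give two channels that remain forgetful at every block length, for different reasons, and whose outputs nonetheless interfere. Pairs of very different sizes can then be combined without one being able to stand in for another.
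\end{abstract}

\tableofcontents

\section{Introduction}

Some communications resources are useful only in company. Hayden and Penington~\cite{HP} found a particularly clean example in the asymptotic identity
\begin{align} \label{eq:HP}
1 \text{ ebit} + 2 \text{ zero-bits} = 1 \text{ qubit}.
\end{align}
To send the zero-bits of a system is to send enough that the receiver could correct errors on any small subspace of his choosing. Neither resource on the left can carry a qubit, but each provides what the other lacks. Noisy channels can behave similarly. Smith and Yard~\cite{SY} exhibited two channels with zero quantum capacity whose product has positive quantum capacity, an effect known as superactivation. It is natural to wonder, as~\cite{HP} did, whether the two phenomena have a common explanation. Perhaps there is a short list of elementary resources, each channel contains some amount of each, and superactivation occurs when two channels complete the list between them.

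Any such theory makes a prediction. If the list has $k$ entries, then among any collection of channels that is useful as a whole there should be $k$ channels that are already useful, since we may keep the best supplier of each entry. In this article we show that the prediction fails for every $k$. Write $C$ and $Q$ for the classical and quantum capacities. For any $J$, $r$ and $\varepsilon>0$ we construct channels $\mathcal{M}_0, \dots, \mathcal{M}_J$ such that a single use of each achieves
\begin{align} \label{eq:all}
\langle \mathcal{M}_0 \rangle + \langle \mathcal{M}_1 \rangle + \dots + \langle \mathcal{M}_J \rangle \geq r \text{ qubits}
\end{align}
up to error $\varepsilon$, while
\begin{align} \label{eq:nothing}
C\Big( \bigotimes_{i \neq j} \mathcal{M}_i \Big) \leq \varepsilon \qquad \text{for every } j.
\end{align}
There is one sender and one receiver, and they share no entanglement or randomness. The dimensions of the channels depend on $J$, $r$ and $\varepsilon$. The $\varepsilon$ in (\ref{eq:nothing}) cannot be replaced by zero, because only a constant channel has zero classical capacity.

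Earlier violations of additivity concern two channels, or repeated uses of one. The examples of~\cite{LWZG,SS} obtain a large quantum capacity from a channel of comparatively small classical capacity, but its partner is an erasure channel whose classical capacity is large. Zhu and Wang~\cite{ZW} recently superactivated two channels with zero private capacity (see also~\cite{UHE}). Hastings~\cite{Hastings} showed that the Holevo information is not additive, and Wang~\cite{Wang} has constructed channels whose Holevo information tends to zero while that of two uses diverges. Those channels have large classical capacity. Whether $C$ itself is additive is listed as open in both~\cite{Wang} and~\cite{ZW}; the case $J=1$ above shows that it is not. The analogue of that case for zero-error capacities is due to Cubitt and Smith~\cite{CS}. It is also known that arbitrarily many uses of one channel may be needed to reveal its quantum capacity~\cite{CEMOPS}, and that activation occurs in networks with several receivers~\cite{DCH}. Our main concern is the passage to arbitrary $J$. What makes it demanding is that (\ref{eq:nothing}) allows unlimited entangled use of all the remaining channels, so we need $J+1$ different reasons for a channel to be almost useless, each of which survives tensor powers.

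The basic mechanism is easy to describe. Let $V: S \to B \otimes E$ be an isometry for which the state of $E$ is nearly independent of the input. Then $B$ holds the zero-bits of $S$, and this is possible even when $B$ is much smaller than $S$~\cite{HW,HP}. Think of $E$ as a particle that is emitted when $S$ is compressed to $B$. Transposing the indices $S$ and $B$ gives a second map, which expands $B$ to $S$ and also emits a particle. Applying the first map to half of a maximally entangled state on $SS$ produces, up to normalisation, the same state as applying the second to half of a maximally entangled state on $BB$.

Now build two channels, one from each map, which hand the receiver either the particle or the vacuum and discard everything else. If the sender prepares a superposition of the two maximally entangled states, there is a constant probability that exactly one particle arrives and the discarded systems hold no record of which channel produced it. The receiver sees interference.

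Either channel can be made almost useless on its own. To interfere with the compressing channel, some other system must supply a particle that lies in the code space together with $B$. Forgetfulness makes this relationship monogamous, so it is enough for the channel to keep only a small random sample of its inputs. The expanding channel needs no such treatment, because it becomes almost constant in diamond norm once its output is transposed. We call the two channels a \emph{lock} and its \emph{opener}. To obtain (\ref{eq:all}) and (\ref{eq:nothing}), we let $\mathcal{M}_0$ encrypt $r$ qubits and hide the key behind $J$ locks of very different sizes. The other $J$ channels are the openers.

Several of these ideas have a history. Pairing a channel with its conjugate on a maximally entangled input goes back to~\cite{HW08}, and superpositions of a transmitted particle with the vacuum were studied in~\cite{CK}. Monogamy was used to limit superadditivity in~\cite{BEHY}, and specifically for heavily erased channels in~\cite{GJL}. Transposition bounds on capacities appear in~\cite{HolevoWerner,WXD}. Setting a transposition argument for one channel against a no-cloning argument for the other is the strategy of~\cite{SY,ZW}.

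Section~\ref{sec:forget} introduces a form of forgetfulness that holds at every block length and gives two ways of establishing it. Section~\ref{sec:main} states the main theorem and describes the channels. In Section~\ref{sec:resources} we deduce that arbitrary access structures can be realised and that no finite list of resources suffices. The proofs follow: Section~\ref{sec:lock} constructs a lock and its opener, and Section~\ref{sec:scales} combines locks of different sizes. We summarise in Section~\ref{sec:summary} and close with some open questions in Section~\ref{sec:discussion}.

\section{Forgetfulness at every block length} \label{sec:forget}

All Hilbert spaces are finite-dimensional, $d_A$ is the dimension of $A$, and logarithms are to base two. The diamond norm is the completely bounded trace norm. We use standard properties of the entropy $H$ and relative entropy $D$, and the standard coding theorems, as presented in~\cite{Wilde}.

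A forgetful channel has an output that is close to a fixed state. We will therefore equip every output register $A$ with a full-rank \emph{blank state} $\sigma^A$. The blank state of several registers is the tensor product of their blank states.

\begin{defn}[Deficit]
The deficit of $A$ given $W$ in the state $\omega$ is
\begin{align}
\Delta(A|W)_\omega = D\big(\omega^{AW} \,\big\|\, \sigma^A \otimes \omega^W\big) = -H(A|W)_\omega - \Tr \omega^A \log \sigma^A .
\end{align}
We write $\Delta(A)$ when $W$ is trivial.
\end{defn}

\begin{lemma}[Rules for the deficit] \label{lem:rules}
The deficit has the following properties.
\begin{enumerate}
\item $\Delta(AB|W) = \Delta(A|W) + \Delta(B|AW)$.
\item $0 \leq \Delta(A|W) \leq \Delta(A|WW') \leq \Delta(A|W) + 2 \log d_{W'}$.
\item $\sum_i \Delta(A_i|W) \leq \Delta(A_1 \cdots A_t|W)$.
\item $\Delta(A|W)_\omega$ is convex in $\omega$, and is the minimum of $D(\omega^{AW}\|\sigma^A \otimes \xi^W)$ over states $\xi$.
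\item Let $Z$ be a Hermitian unitary on $A$ that commutes with $\sigma^A$, and let $\mathcal{P}(\omega) = \frac12(\omega + Z \omega Z)$. For any state $\omega$ on $AW$,
\begin{align} \label{eq:dephase}
\Delta(A|W)_\omega - \Delta(A|W)_{\mathcal{P}(\omega)} = D\big(\omega \,\|\, \mathcal{P}(\omega)\big) \leq \min\left\{ 1, \norm{\omega - Z \omega Z}_1^{1/2} \right\}.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Rule 1 is the chain rule for conditional entropy. Rule 2 holds because $\Delta(A|WW') - \Delta(A|W) = I(A;W'|W)$, and rule 3 follows from the first two. Rule 4 follows from concavity of conditional entropy and the identity $D(\omega\|\sigma \otimes \xi) = \Delta(A|W) + D(\omega^W\|\xi)$.

Both sides of the equality in (\ref{eq:dephase}) equal $H(\mathcal{P}(\omega)) - H(\omega)$, which is the Holevo information of the equiprobable states $\omega$ and $Z\omega Z$. It cannot decrease if we replace the two states by purifications. Choosing these to have the largest possible overlap $f$ gives the bound $h(\frac{1-f}{2})$, where $h$ is the binary entropy. Now use $1-f \leq \frac12\norm{\omega - Z\omega Z}_1$ and $h(x) \leq \min\{1, 2\sqrt{x}\}$.
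\end{proof}

In~\cite{HP}, a channel is called $k$-forgetful if its output nearly decouples from every reference system of dimension $k$. We need a version that applies to many uses at once.

\begin{defn}[Stable forgetfulness]
A channel $\mathcal{N}$ with output $A$ is $\varepsilon$-stably forgetful if, for every $n \geq 1$, every reference system $W$ and every joint input state, the output of $\mathcal{N}^{\otimes n} \otimes \Id_W$ satisfies
\begin{align}
\Delta(A^n|W) \leq \varepsilon \left( n + \log d_W \right).
\end{align}
\end{defn}

By Pinsker's inequality, such a channel is $k$-forgetful whenever $\varepsilon(1+\log k)$ is small. Moreover, the Holevo information of any ensemble of outputs $\omega_x$ is at most $\max_x D(\omega_x\|\sigma^{\otimes n})$. Taking $W$ to be trivial, we see that
\begin{align} \label{eq:capacity}
\mathcal{N} \text{ is $\varepsilon$-stably forgetful} \quad \Longrightarrow \quad C(\mathcal{N}) \leq \varepsilon .
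\end{align}

Our first source of stable forgetfulness is sampling. A reference of limited size cannot help all the inputs of a channel, and the sender does not know which input will be used.

\begin{defn}[Sampled channel]
The channel $\Sel_t(\mathcal{N})$ has $t$ copies of the input of $\mathcal{N}$. It picks a uniformly random flag $f \in \mathbb{Z}_t$, applies $\mathcal{N}$ to copy $f$ and discards the other copies. It outputs both the result and $f$. The blank state of the flag is uniform.
\end{defn}

\begin{lemma}[Sampling] \label{lem:sampling}
Fix a state of $W$ and the $nt$ inputs of $\Sel_t(\mathcal{N})^{\otimes n}$. Let $L$ denote the output of $\Sel_t(\mathcal{N})^{\otimes n}$, and let $A^{nt}$ denote the output obtained by instead applying $\mathcal{N}$ to all $nt$ inputs. Then
\begin{align}
\Delta(L|W) \leq \frac{1}{t} \Delta(A^{nt}|W).
\end{align}
\end{lemma}
\begin{proof}
For a string of flags $f \in \mathbb{Z}_t^n$, let $A_f$ be the $n$ outputs that it selects. The flags are uniform and independent of the input, so $\Delta(L|W)$ is the average of $\Delta(A_f|W)$. As $c$ runs over $\mathbb{Z}_t$, the strings $f + (c,\dots,c)$ partition the $nt$ outputs. Apply rule 3 and average over $f$.
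\end{proof}

The second source is the transposition map $\mathcal{T}$, which preserves the trace norm when it is applied to a whole system.

\begin{lemma}[Transposition] \label{lem:transpose}
Let $\Gamma$ be a channel with output $A$ and let $\mathcal{R}(\rho) = \Tr(\rho)\, \sigma^A$. Suppose that $\norm{\mathcal{T} \circ (\Gamma - \mathcal{R})}_\diamond \leq \eta$ and that $\lambda \mathcal{R} - \Gamma$ is completely positive. Then, for $0<s<1$, every output of $\Gamma^{\otimes n} \otimes \Id_W$ satisfies
\begin{align}
\Delta(A^n|W) \leq \frac{ s \log d_W + n \log\big(1 + (1+\lambda)\eta^s\big) }{1-s}.
\end{align}
\end{lemma}
\begin{proof}
Expand the output as $\omega = \sum_{I \subseteq [n]} \omega_I$, where $\omega_I$ is obtained by applying $\Gamma - \mathcal{R}$ to the inputs in $I$ and $\mathcal{R}$ to the rest. Let $0 \leq Y \leq \one$ be a test on $A^nW$ and put $p = \Tr[Y (\sigma^{\otimes n} \otimes \omega^W)]$. We bound $|\Tr Y \omega_I|$ in two ways.

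Transposing all of $A^nW$, and using the fact that transposition on $W$ has diamond norm $d_W$, gives $\norm{\omega_I}_1 \leq d_W \eta^{|I|}$. Alternatively, expand the factors $\Gamma - \mathcal{R}$. A term containing $i$ copies of $\Gamma$ is, up to sign, a positive operator bounded by $\lambda^i \sigma^{\otimes n} \otimes \omega^W$. Hence $|\Tr Y\omega_I| \leq (1+\lambda)^{|I|} p$. Taking a weighted geometric mean of the two bounds and summing over $I$,
\begin{align} \label{eq:test}
\Tr Y \omega \leq p^{1-s} \, d_W^s \, \big(1 + (1+\lambda)\eta^s\big)^n .
\end{align}
Apply (\ref{eq:test}) to $u$ independent copies of the input state, so that $n$ becomes $un$ and $d_W$ becomes $d_W^u$. By the quantum Stein lemma~\cite{HiaiPetz}, there are tests for which the left hand side tends to one while $p \leq 2^{-u \Delta(A^n|W) + o(u)}$. Take logarithms, divide by $u$ and let $u \to \infty$.
\end{proof}

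\section{Locks, openers and capacities} \label{sec:main}

\subsection{The main theorem}

We say that a channel $\mathcal{N}$ \emph{transmits $r$ qubits with error $\varepsilon$} if there are encoding and decoding channels with $\norm{\mathcal{D} \circ \mathcal{N} \circ \mathcal{E} - \Id}_\diamond \leq \varepsilon$, where $\Id$ acts on $r$ qubits.

\begin{thrm}[All or almost nothing] \label{thrm:main}
For all integers $J, r \geq 1$ and all $0<\varepsilon \leq 1$, there are channels $\mathcal{M}_0, \dots, \mathcal{M}_J$ with the following properties.
\begin{enumerate}
\item The product $\mathcal{M}_0 \otimes \dots \otimes \mathcal{M}_J$ transmits $r$ qubits with error $\varepsilon$, and its quantum capacity is at least $r - \varepsilon$.
\item For each $j$, the product $\bigotimes_{i \neq j} \mathcal{M}_i$ is $\varepsilon$-stably forgetful. In particular, its classical capacity is at most $\varepsilon$.
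\end{enumerate}
For fixed $J$, the numbers of input and output qubits are polynomial in $r$ and $1/\varepsilon$.
\end{thrm}

The channels are assembled from the following component.

\begin{thrm}[Lock and opener] \label{thrm:lock}
For every $0<\delta \leq 1$ there are channels $\mathcal{H}$ and $\mathcal{O}$, an integer $t \geq 1/\delta$, and a Hermitian unitary $Z$ on the output of $\mathcal{L} = \Sel_t(\mathcal{H})$ that commutes with its blank state, such that:
\begin{enumerate}
\item[(a)] For every $n$, every output $A^n$ of $\mathcal{H}^{\otimes n}$ satisfies $\Delta(A^n) \leq \delta n$.
\item[(b)] The channel $(\mathcal{P} \circ \mathcal{L}) \otimes \mathcal{O}$ is $\delta$-stably forgetful, where $\mathcal{P}(\omega) = \frac12(\omega + Z\omega Z)$.
\item[(c)] There are a pure input state for $\mathcal{L} \otimes \mathcal{O}$ and a binary measurement on its output with the following property. If $Z^\theta$ is applied to the output of $\mathcal{L}$, for either $\theta \in \{0,1\}$, then the measurement returns $\theta$ with probability $\frac{1+\beta}{2}$, where $\beta = 1/(4\sqrt2)$.
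\end{enumerate}
The integer $t$ and the numbers of input and output qubits are polynomial in $1/\delta$.
\end{thrm}

We call $\mathcal{L}$ the lock and $\mathcal{O}$ the opener. Property (a) means that a lock hides the bit $\theta$ even in the presence of other copies of itself, while (c) means that the opener reveals something about $\theta$. Property (b) will let us go beyond two channels. It says that if $\theta$ is random and is used for nothing else, then opening the lock communicates almost nothing.

\subsection{The construction} \label{sec:construction}

Take $J$ pairs $(\mathcal{L}_j, \mathcal{O}_j)$ from Theorem~\ref{thrm:lock}, with parameters $\delta_1 \gg \delta_2 \gg \dots \gg \delta_J$ to be fixed in Section~\ref{sec:scales}. Let $M$ be a multiple of $2r$. For $k \in \{0,1\}^{2r}$, let $P_k$ be the corresponding Pauli operator on $r$ qubits, and let $\operatorname{rep}(k) \in \{0,1\}^M$ repeat each bit of $k$ exactly $M/2r$ times.

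For $1 \leq j \leq J$ we set $\mathcal{M}_j = \mathcal{O}_j^{\otimes M}$. The input of $\mathcal{M}_0$ consists of an $r$-qubit register $D$ and the inputs of $M$ copies of every lock. The channel acts as follows.
\begin{enumerate}
\item It applies $\mathcal{L}_j^{\otimes M}$ for each $j$.
\item It draws $k \in \{0,1\}^{2r}$ and $\theta_1, \dots, \theta_J \in \{0,1\}^M$ uniformly and independently.
\item It applies $Z^{\theta_{j,u}}$ to the output of the $u$th copy of $\mathcal{L}_j$, and it applies $P_k$ to $D$ to obtain a register $D'$.
\item It outputs $D'$, the outputs of the locks, and a classical register $T$ containing
\begin{align}
\operatorname{rep}(k) \oplus \theta_1 \oplus \dots \oplus \theta_J .
\end{align}
\end{enumerate}
The blank states of $D'$ and $T$ are maximally mixed. All the randomness is internal to the channel and is drawn afresh at each use.

A receiver with all the openers can estimate every $\theta_j$, recover $k$ and undo the quantum one-time pad~\cite{AMTW}. The difficulty is to show that a missing opener $\mathcal{O}_j$ cannot be replaced by the others. The smaller pairs have too few output qubits to overcome the sampling in $\mathcal{L}_j$. The larger pairs have plenty of output qubits, but by (b) each of them is only one bit away from being forgetful. From the point of view of lock $j$ they are therefore small as well, and the same sampling argument disposes of them.

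\section{Channels as resources} \label{sec:resources}

Before turning to the proofs, we draw two consequences of Theorem~\ref{thrm:main}.

\subsection{Access structures}

An \emph{access structure} on $[N] = \{1,\dots,N\}$ is a family of subsets, called authorised, that is closed under taking supersets. It is nontrivial if $[N]$ is authorised and the empty set is not. Adding a channel never reduces a capacity, so the useful subsets of any collection of channels are closed under taking supersets. At the level of large versus almost zero capacity, this turns out to be the only constraint.

\begin{thrm}[Access structures] \label{thrm:access}
For every nontrivial access structure on $[N]$, every integer $r \geq 1$ and every $0<\varepsilon \leq 1$, there are channels $\mathcal{N}_1, \dots, \mathcal{N}_N$ whose products $\mathcal{N}_I = \bigotimes_{i \in I} \mathcal{N}_i$ behave as follows. If $I$ is authorised, then $\mathcal{N}_I$ transmits $r$ qubits with error $\varepsilon$ and $Q(\mathcal{N}_I) \geq r - \varepsilon$. Otherwise $C(\mathcal{N}_I) \leq \varepsilon$.
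\end{thrm}
\begin{proof}
We use the reduction of Ito, Saito and Nishizeki~\cite{ISN} from classical secret sharing. List the maximal unauthorised sets as $U_0, \dots, U_J$, repeating one if necessary so that $J \geq 1$. Take the channels of Theorem~\ref{thrm:main} with error $\varepsilon/N$ and define
\begin{align}
\mathcal{N}_i = \bigotimes_{j \,:\, i \notin U_j} \mathcal{M}_j ,
\end{align}
an empty product being the trivial channel. An authorised set lies in no $U_j$, so it holds a copy of every $\mathcal{M}_j$. An unauthorised set lies in some $U_j$. It then holds no copy of $\mathcal{M}_j$ and at most $N$ copies of each of the others, so its classical capacity is at most $N \, C(\bigotimes_{i \neq j} \mathcal{M}_i) \leq \varepsilon$.
\end{proof}

The private capacity lies between $Q$ and $C$, so it follows the same pattern. So does the $\alpha$-bit capacity for each fixed $0<\alpha \leq 1$, since the capacity formula of~\cite{HP} places it between $Q$ and $Q/\alpha$.

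\subsection{No finite list of ingredients}

Suppose that each channel contains a definite amount of some resource. We take this to mean that there is a function $a$ from channels to $[0,\infty)$ with
\begin{align}
a(\mathcal{N} \otimes \mathcal{M}) = a(\mathcal{N}) + a(\mathcal{M}),
\end{align}
and we call any such function an \emph{additive resource}. We do not ask that it be continuous or computable.

\begin{thrm} \label{thrm:nolist}
Let $a_1, \dots, a_k$ be additive resources, let $r \geq 1$ be an integer and let $0<\varepsilon \leq 1$. There are channels $\mathcal{N}$ and $\mathcal{M}$ such that $a_l(\mathcal{N}) \geq a_l(\mathcal{M})$ for every $l$, and yet
\begin{align}
C(\mathcal{N}) \leq \varepsilon \qquad \text{and} \qquad Q(\mathcal{M}) \geq r - \varepsilon .
\end{align}
\end{thrm}
\begin{proof}
Apply Theorem~\ref{thrm:main} with $J = k$ and error $\varepsilon/(k+1)$, and let $\mathcal{M}$ be the product of all $k+1$ channels. For each $l$, mark one index $i$ that maximises $a_l(\mathcal{M}_i)$. Some index $j$ remains unmarked. Let $\mathcal{N}$ consist of $k+1$ copies of $\bigotimes_{i \neq j}\mathcal{M}_i$. Then $C(\mathcal{N}) \leq \varepsilon$, while $a_l(\mathcal{N}) \geq (k+1) \max_i a_l(\mathcal{M}_i) \geq a_l(\mathcal{M})$.
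\end{proof}

Whichever finite list is proposed, then, some channel has at least as much of everything on it as an excellent quantum channel does, and can barely send classical bits.

\section{Constructing a lock and its opener} \label{sec:lock}

This section proves Theorem~\ref{thrm:lock}. Everything depends on one integer $\kappa$, which we assume exceeds a sufficiently large universal constant. Let $q$ be a prime between $\kappa^{20}$ and $2\kappa^{20}$, and put
\begin{align}
m = 2^\kappa, \qquad \nu = q^3 .
\end{align}
What matters is that $q$ is a large power of $\kappa$ while $m$ is exponentially larger. The particle $E$ consists of $\kappa$ qubits and has blank state $\tau = \one/m$. In this section $P_k$, for $k \in \{0,1\}^{2\kappa}$, denotes a Pauli operator on $E$, with phases chosen to make it a real matrix.

\subsection{A forgetful code that compresses}

Our code encrypts the particle with a key obtained by measuring the input. Extracting a key from an uncertainty relation is also the idea behind the explicit identification codes of~\cite{FHS}. Here the key has to remain random when many uses are entangled, which we arrange with anticommuting observables~\cite{WW} and a little geometry.

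A \emph{plane} has points $(i,x)$ with $1 \leq i \leq 2\kappa$ and $x \in \mathbb{F}_q$. For $(a,b) \in \mathbb{F}_q^2$, the \emph{line} $(a,b)$ consists of the $2\kappa$ points $(i, a+bi)$, and $b$ is its slope. Distinct lines share at most one point.

At each point $p$ we place $q$ qubits, carrying $q$ pairwise anticommuting real symmetric unitaries $\gamma_{p,b}$ indexed by $b \in \mathbb{F}_q$. Jordan--Wigner strings will do. The \emph{key} of a line of slope $b$ is the string $k \in \{0,1\}^{2\kappa}$ obtained by measuring $\gamma_{p,b}$ at each of its points. Each line also has a data register of its own, consisting of $\kappa$ qubits.

Take $q$ disjoint planes, and let $z$ range over all $\nu$ of their lines. Write $E_z$ for the data register of $z$ and $Q_z^k$ for the projector onto the key of $z$ taking the value $k$. Let $B_0$ be the tensor product of all the point and data registers, and set
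\begin{align}
S = B_0 \otimes E, \qquad B = \mathbb{C}^\nu \otimes B_0 .
\end{align}
With $F_z$ the swap of $E$ and $E_z$, we define unitaries $U_z$ on $S$ and an isometry $V: S \to B \otimes E$ by
\begin{align} \label{eq:V}
U_z = \Big( \sum_k Q_z^k \otimes P_k \Big) F_z, \qquad V = \frac{1}{\sqrt{\nu}} \sum_z \ket{z} \otimes U_z .
\end{align}
We write $V = \sum_e V_e \otimes \ket{e}$ in the computational basis of $E$, and $\Pi = VV^\dagger$. All these matrices are real. The code compresses by the factor $d_S/d_B = m/\nu$.

\begin{lemma} \label{lem:code}
The channel $\mathcal{C}(\rho) = \Tr_B V \rho V^\dagger$ is $3\kappa^{-4}$-stably forgetful.
\end{lemma}
\begin{proof}
Let $\mathcal{C}_0$ be the channel on one plane that picks a uniformly random line, measures its key $k$, and outputs its data register conjugated by $P_k$. We first bound the deficit of $\mathcal{C}_0^{\otimes n}$ on an arbitrary input $\rho$, without a reference.

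For a choice of lines $\mathbf{z} = (z_1, \dots, z_n)$, let $K_{\mathbf{z}}$ be the $2\kappa n$ measured key bits, with uniform blank state, and let $E_{\mathbf{z}}$ be the data registers before encryption. Encryption with a uniform and independent key would produce $\tau^{\otimes n}$. Convexity, data processing and rules 1 and 2 therefore give
\begin{align} \label{eq:bits}
\Delta(E^n) \leq \mathbb{E}_{\mathbf{z}} \, \Delta(K_{\mathbf{z}} | E_{\mathbf{z}}) \leq \sum_{u=1}^n \sum_{i=1}^{2\kappa} \mathbb{E}_{\mathbf{z}} \, \Delta\big(K_{u,i} \,\big|\, E_{\mathbf{z}}, \text{ all other key bits}\big).
\end{align}

Fix $u$ and $i$. Let $z_u = (a,b)$ and let $p$ be its $i$th point. Write $\omega_0$ and $\omega_1$ for the subnormalised states of the conditioning system given the two values of $K_{u,i}$, and put $g(\mathbf{z}) = \norm{\omega_0 - \omega_1}_1$. Rule 5, applied to the bit flip, bounds the corresponding deficit by $\sqrt{2 g(\mathbf{z})}$. Furthermore
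\begin{align}
g(\mathbf{z}) = \Tr \big[ \rho \, (\gamma_{p,b} \otimes Y_{\mathbf{z}}) \big]
\end{align}
for some Hermitian contraction $Y_{\mathbf{z}}$, which acts only on the data registers of the chosen lines and on their points other than $p$.

For $c \in \mathbb{F}_q$, define $\mathbf{z}(c)$ by rotating $z_u$ about $p$ to the line $(a - ci, b+c)$, and translating every other chosen line $(a',b')$ to $(a'+c,b')$. For each $c$ this map preserves the uniform distribution. The $q$ operators $Y_{\mathbf{z}(c)}$ act on pairwise disjoint registers, while the operators $\gamma_{p,b+c}$ anticommute. Consequently
\begin{align}
\Big( \sum_c \gamma_{p,b+c} \otimes Y_{\mathbf{z}(c)} \Big)^2 = \sum_c Y_{\mathbf{z}(c)}^2 \leq q \one .
\end{align}
It follows that $\sum_c g(\mathbf{z}(c)) \leq \sqrt{q}$, and hence that $\mathbb{E}_{\mathbf{z}} \, g(\mathbf{z}) \leq q^{-1/2}$. Substituting into (\ref{eq:bits}) and using concavity of the square root,
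\begin{align}
\Delta(E^n) \leq 2\sqrt{2} \, \kappa \, q^{-1/4} n \leq 3 \kappa^{-4} n .
\end{align}

Finally, $\mathcal{C}$ discards the factor $E$ of its input, applies $\Sel_q(\mathcal{C}_0)$ to the planes and discards the flag. By Lemma~\ref{lem:sampling} and rule 2, its outputs satisfy $\Delta(E^n|W) \leq 3\kappa^{-4} n + \frac{2}{q} \log d_W$.
\end{proof}

In particular, the code is forgetful against a reference as large as the particle itself. This is what makes the code space monogamous.

\begin{lemma}[Monogamy] \label{lem:monogamy}
On $B \otimes E^{\otimes \kappa}$, let $\Pi_c$ be the projector $\Pi$ acting on $B$ and the $c$th copy of $E$. Then $\norm{\sum_c \Pi_c} \leq 2$.
\end{lemma}
\begin{proof}
Let $F$ swap $E$ with a second copy $E'$. For $c \neq c'$ we have
\begin{align}
\norm{\Pi_c \Pi_{c'}} = \norm{ (V^\dagger \otimes \one^{E'}) F (V \otimes \one^{E'}) } = \max_\rho \left| \Tr\big[ F \, (\mathcal{C} \otimes \Id_{E'})(\rho) \big] \right| ,
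\end{align}
since the middle operator is Hermitian. The expectation of $F$ in the state $\tau \otimes \rho^{E'}$ is $1/m$. Lemma~\ref{lem:code} and Pinsker's inequality then give
\begin{align}
\norm{\Pi_c \Pi_{c'}} \leq \frac{1}{m} + \sqrt{6 \ln 2 \cdot \kappa^{-4} (1+\kappa)} \leq \frac{1}{\kappa}.
\end{align}
The norm of $\sum_c \Pi_c$ equals that of the block matrix with entries $\Pi_c \Pi_{c'}$, which is at most $1 + (\kappa-1)/\kappa$.
\end{proof}

\subsection{Adding the vacuum}

We now turn a map that emits a particle into a channel that emits one half of the time. The output space is $\mathbb{C}\ket{\vac} \oplus E$, on which we define
\begin{align}
\sigma = \tfrac12 \ket{\vac}\!\bra{\vac} + \tfrac12 \tau, \qquad Z = \ket{\vac}\!\bra{\vac} - \one^E .
\end{align}
This $\sigma$ is the blank state, and $\mathcal{P}$ denotes dephasing by this $Z$.

Let $K = \sum_e K_e \otimes \ket{e}$ be a contraction from $X$ to $Y \otimes E$. We regard $K$ and the $K_e$ as acting on $X \oplus Y$ by letting them vanish on $Y$, and we put $\mathcal{K}(\rho) = \Tr_Y K \rho K^\dagger$. Define $\hat{K}(x \oplus y) = Kx + y \otimes \ket{\vac}$ and
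\begin{align}
\Lambda_K(\rho) = \tfrac12 \Tr_Y \hat{K} \rho \hat{K}^\dagger + \tfrac12 \Tr(\rho_X) \ket{\vac}\!\bra{\vac} + \tfrac12 \Tr\big[(\one - K^\dagger K)\rho\big] \tau ,
\end{align}
where $\rho_X$ is the diagonal block of $\rho$ on $X$. Each term is completely positive. Multiplying out,
\begin{align} \label{eq:expand}
\Lambda_K(\rho) = \Tr(\rho) \sigma + \frac12 \Big( \mathcal{K}(\rho) - \Tr[\mathcal{K}(\rho)] \tau \Big) + \frac12 \sum_e \Big( \Tr(K_e \rho) \ket{e}\!\bra{\vac} + \Tr(K_e^\dagger \rho) \ket{\vac}\!\bra{e} \Big),
\end{align}
so $\Lambda_K$ also preserves the trace. Dephasing removes exactly the last sum.

\subsection{The lock}

Let $\Lambda = \Lambda_V$, a channel with input $S \oplus B$. We define
\begin{align}
\mathcal{H} = \Sel_\kappa(\Lambda), \qquad \mathcal{L} = \Sel_\kappa(\mathcal{H}).
\end{align}
The lock thus applies $\Lambda$ to one of $\kappa^2$ inputs. The operator $Z$ acts on the output of that copy of $\Lambda$ and leaves the flags alone.

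\begin{lemma} \label{lem:dephased}
The channels $\mathcal{P} \circ \Lambda$ and $\mathcal{P} \circ \mathcal{L}$ are $3\kappa^{-4}$-stably forgetful.
\end{lemma}
\begin{proof}
By (\ref{eq:expand}), $\mathcal{P} \circ \Lambda$ measures whether its input lies in $S$ or in $B$, and tosses a fair coin. On heads it outputs the vacuum. On tails it applies $\mathcal{C}$ if it found $S$, and outputs $\tau$ if it found $B$. By convexity we may fix the outcomes of the measurements in all $n$ uses. The different sequences of coin tosses label orthogonal blocks of the output, and they have the same weights there as in $\sigma^{\otimes n}$. The deficit is therefore an average of deficits of at most $n$ uses of $\mathcal{C}$, and Lemma~\ref{lem:code} applies. For $\mathcal{P} \circ \mathcal{L}$, average also over the flags.
\end{proof}

\begin{lemma} \label{lem:self}
Every output $A^n$ of $\mathcal{H}^{\otimes n}$ satisfies $\Delta(A^n) \leq (3\kappa^{-4} + 2\kappa^{-1/4}) n$.
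\end{lemma}
\begin{proof}
Let $\omega_f$ be the state of the $n$ outputs of $\Lambda$ selected by the flags $f \in \mathbb{Z}_\kappa^n$, and let $\mathcal{P}_u$ dephase the $u$th of them. Dephase the outputs one at a time, using rule 5. By data processing, the $u$th step lowers the deficit by at most $D(\omega_f \| \mathcal{P}_u(\omega_f))$. Lemma~\ref{lem:dephased} bounds the deficit that remains at the end, so
\begin{align} \label{eq:self}
\Delta(A^n) \leq 3\kappa^{-4} n + \sum_{u=1}^n \mathbb{E}_f \norm{\omega_f - Z_u \omega_f Z_u}_1^{1/2}.
\end{align}

Fix $u$ and $f$. For $c \in \mathbb{Z}_\kappa$, let $f(c)$ agree with $f$ in position $u$ and be shifted by $c$ in all other positions. Let $R_c$ consist of the outputs selected by $f(c)$ in those other positions. They come from different inputs for different $c$, so $R_0, \dots, R_{\kappa-1}$ can all be produced at once. Purify their joint state with the input selected in position $u$, and write the purification as $\ket{\psi_S} + \ket{\psi_B}$ according to whether that input lies in $S$ or in $B$.

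The off-diagonal block of $\omega_{f(c)}$ between vacuum and particle in position $u$ is an operator from $R_c$ to $E \otimes R_c$. It equals one half of the partial trace of $V \ket{\psi_S}\!\bra{\psi_B}$ over all other systems, and $\omega_{f(c)} - Z_u \omega_{f(c)} Z_u$ has four times its trace norm. Hence there is a contraction $Y_c : R_c \to E \otimes R_c$ with
\begin{align} \label{eq:fake}
\norm{\omega_{f(c)} - Z_u \omega_{f(c)} Z_u}_1 = 2 \bra{\psi_B} Y_c^\dagger V \ket{\psi_S} \leq 2 \norm{ \Pi Y_c \ket{\psi_B} } .
\end{align}
In words, $R_c$ has to emit a particle that lies in the code space together with $B$.

Complete each $Y_c$ to an isometry from $R_c$ to $E \otimes R_c \otimes \mathbb{C}^2$ whose component along $\ket{0} \in \mathbb{C}^2$ is $Y_c$. Apply all $\kappa$ isometries to $\ket{\psi_B}$, each with its own copy of $E$, to obtain a vector $\ket{\phi}$ of norm at most one. By Lemma~\ref{lem:monogamy},
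\begin{align}
\sum_c \norm{ \Pi Y_c \ket{\psi_B} }^2 \leq \sum_c \bra{\phi} \Pi_c \ket{\phi} \leq 2 .
\end{align}
Each $f(c)$ is uniform when $f$ is. By (\ref{eq:fake}) and concavity, each term of the sum in (\ref{eq:self}) is therefore at most $\sqrt{2}\,(2/\kappa)^{1/4} \leq 2 \kappa^{-1/4}$.
\end{proof}

\subsection{The opener}

The transposed code is the map from $B$ to $S \otimes E$ given by
\begin{align}
\tilde{V} = \mu \sum_e V_e^\dagger \otimes \ket{e}, \qquad \mu = \sqrt{\frac{\nu}{2m}} .
\end{align}
The normalisation $\mu$ is exponentially small because $V$ compresses. We will see in a moment that $\tilde{V}$ is a contraction. We may then define a second channel with input $S \oplus B$, and the opener, by
\begin{align}
\Gamma = \Lambda_{\tilde{V}}, \qquad \mathcal{O} = \Gamma^{\otimes \kappa^2}.
\end{align}

\begin{lemma} \label{lem:opener}
The map $\tilde{V}$ is a contraction, and $\Gamma$ satisfies the hypotheses of Lemma~\ref{lem:transpose} with
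\begin{align}
\eta = \frac{2\nu^2}{m} + \mu, \qquad \lambda = \nu + 2 .
\end{align}
\end{lemma}
\begin{proof}
For an operator $\rho$ on $B$, let $\tilde{\mathcal{K}}(\rho) = \Tr_S \tilde{V} \rho \tilde{V}^\dagger$. Since $\Pi = \sum_{e,e'} V_{e'} V_e^\dagger \otimes \ket{e'}\!\bra{e}$, we have
\begin{align} \label{eq:TK}
\mathcal{T} \circ \tilde{\mathcal{K}}(\rho) = \mu^2 \Tr_B \big[ (\rho \otimes \one) \Pi \big], \qquad \mu^2 \Pi = \frac{1}{2m} \sum_{z,z'} \ket{z}\!\bra{z'} \otimes U_z U_{z'}^\dagger .
\end{align}
The terms with $z = z'$ contribute $\frac12 \Tr(\rho) \tau$. To control the others, we claim that for $z \neq z'$ the map $\xi \mapsto \Tr_{B_0}[(\xi \otimes \one) U_z U_{z'}^\dagger]$ has diamond norm at most $4$.

Let $F_{zz'}$ swap $E_z$ and $E_{z'}$, so that $F_z F_{z'} = F_{zz'} F_z$. Taking the partial trace against $F_z$ moves an operator from $E_z$ to $E$. The map in question is therefore
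\begin{align} \label{eq:cross}
\xi \mapsto \sum_{k,k'} P_k \, \Tr_{B_0 \setminus E_z} \big[ \xi \, Q_z^k Q_{z'}^{k'} F_{zz'} \big] \, P_{k'}^\dagger .
\end{align}
If the two lines are disjoint, the operators $Q_z^k Q_{z'}^{k'}$ are mutually orthogonal projectors $R$ on registers that are traced out. We may replace $\xi R$ by $R \xi R$, and the trace norm of (\ref{eq:cross}) is at most $\sum_R \norm{R \xi R}_1 \leq \norm{\xi}_1$. The same holds in the presence of a reference system. If the lines share a point, split the sum into four parts according to the two key bits measured there. In each part, $Q_z^k Q_{z'}^{k'}$ is a fixed contraction on the shared point times one of a family of orthogonal projectors on the other points, and the same argument applies. This proves the claim.

It follows that
\begin{align} \label{eq:remainder}
\mathcal{T} \circ \tilde{\mathcal{K}}(\rho) = \tfrac12 \Tr(\rho) \tau + \mathcal{G}(\rho), \qquad \norm{\mathcal{G}}_\diamond \leq \frac{2\nu^2}{m} \leq \frac12 .
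\end{align}
Taking the trace shows that $\tilde{V}^\dagger \tilde{V} \leq \one$.

Now transpose the expansion (\ref{eq:expand}) of $\Gamma - \mathcal{R}$. By (\ref{eq:remainder}), the diagonal part becomes $\frac12(\mathcal{G}(\rho_B) - \Tr[\mathcal{G}(\rho_B)]\tau)$, a map of diamond norm at most $2\nu^2/m$. The off-diagonal part becomes
\begin{align}
\frac{\mu}{2} \sum_e \Big( \Tr(V_e^\dagger \rho) \ket{\vac}\!\bra{e} + \Tr(V_e \rho) \ket{e}\!\bra{\vac} \Big) = \frac{\mu}{2} \big( \Lambda(\rho) - Z \Lambda(\rho) Z \big),
\end{align}
a map of diamond norm at most $\mu$. This gives the stated value of $\eta$.

For $\lambda$, write $\preceq$ for the completely positive order. Because $\Pi$ is real and symmetric, (\ref{eq:TK}) says that the Choi matrix of $\tilde{\mathcal{K}}$ is $\mu^2 \Pi \leq \frac{\nu}{2} \one^B \otimes \tau$. Using $\tau \leq 2\sigma$ in (\ref{eq:expand}), we get $\mathcal{P} \circ \Gamma \preceq (1 + \frac{\nu}{2}) \mathcal{R}$. Finally $\Gamma \preceq 2 \mathcal{P} \circ \Gamma$, since the difference is $\Gamma$ followed by conjugation with $Z$.
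\end{proof}

\subsection{Interference}

\begin{lemma} \label{lem:interference}
Let $\ket{\Phi_S} \in S \otimes S$ and $\ket{\Phi_B} \in B \otimes B$ be the standard maximally entangled states, and define
\begin{align}
\ket{\Psi} = \frac{\ket{\Phi_S} + \ket{\Phi_B}}{\sqrt2}, \qquad \Omega = \sum_e \Big( \ket{\vac}\!\bra{e} \otimes \ket{e}\!\bra{\vac} + \ket{e}\!\bra{\vac} \otimes \ket{\vac}\!\bra{e} \Big).
\end{align}
Then $\norm{\Omega} = 1$, $(Z \otimes \one) \Omega (Z \otimes \one) = -\Omega$, and $\Tr[\Omega \, (\Lambda \otimes \Gamma)(\Psi)] = 1/(4\sqrt2)$.
\end{lemma}
\begin{proof}
The operator $\Omega$ is the swap restricted to states with exactly one particle, which gives the first two statements. By (\ref{eq:expand}), the adjoint channels satisfy $\Lambda^\dagger(\ket{\vac}\!\bra{e}) = \frac12 V_e$ and $\Gamma^\dagger(\ket{e}\!\bra{\vac}) = \frac{\mu}{2} V_e$. As the $V_e$ are real and map $S$ to $B$,
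\begin{align}
\Tr\big[\Omega \, (\Lambda \otimes \Gamma)(\Psi)\big] = \frac{\mu}{4} \sum_e \bra{\Phi_B} V_e \otimes V_e \ket{\Phi_S} = \frac{\mu}{4} \, \frac{\sum_e \Tr V_e^\dagger V_e}{\sqrt{d_S d_B}} = \frac{\mu}{4} \sqrt{\frac{m}{\nu}} = \frac{1}{4\sqrt2} .
\end{align}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:lock}]
Take $t = \kappa = \lceil \kappa_0 \delta^{-4} \rceil$, where $\kappa_0$ is a sufficiently large universal constant. Property (a) is then Lemma~\ref{lem:self}, and all the registers have polynomially many qubits.

For (b), let $L^n$ and $G^n$ be the outputs of $n$ dephased locks and $n$ openers. We apply Lemma~\ref{lem:transpose} to the $\kappa^2 n$ copies of $\Gamma$ with $s = \delta/4 \geq \kappa^{-1/4}/4$. By Lemma~\ref{lem:opener}, $\lambda$ is polynomial in $\kappa$ while $\eta \leq 2^{-\kappa/4}$, so that $\eta^s \leq 2^{-\kappa^{3/4}/16}$. Hence
\begin{align}
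\Delta(G^n|W) \leq \frac{\delta}{3} \log d_W + \frac{n}{\kappa}.
\end{align}
Next we treat the openers as part of the reference. Lemma~\ref{lem:dephased} gives
\begin{align}
\Delta(L^n|G^nW) \leq 3\kappa^{-4} \big( n + \kappa^2(\kappa+1) n + \log d_W \big).
\end{align}
By rule 1, $\Delta(L^nG^n|W)$ is the sum of these two deficits, which is at most $\delta(n + \log d_W)$.

For (c), pair the $\kappa^2$ inputs of the lock with the $\kappa^2$ copies of $\Gamma$, and feed $\ket{\Psi}$ to each pair. The flags tell the receiver which pair the lock has selected. He measures $\{\frac12(\one + \Omega), \frac12(\one - \Omega)\}$ on the outputs of that pair, and Lemma~\ref{lem:interference} gives the result.
\end{proof}

\section{Combining locks of different sizes} \label{sec:scales}

We now prove Theorem~\ref{thrm:main} for the channels of Section~\ref{sec:construction}. Nothing about the locks is needed beyond Theorem~\ref{thrm:lock}.

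\subsection{Transmission with all the channels}

The sender places her $r$ qubits in $D$. She pairs each lock in $\mathcal{M}_0$ with its own opener and feeds each pair the state from property (c). The receiver performs the corresponding measurements. He obtains every bit $\theta_{j,u}$ with an error of probability $\frac{1-\beta}{2}$, and these errors are independent of one another, of $k$ and the $\theta_j$, and of the state in $D$.

Adding his estimates to $T$, he obtains $\operatorname{rep}(k)$ with each bit flipped independently with probability $\frac{1-\beta^J}{2}$. By Hoeffding's inequality, majority voting recovers $k$ except with probability
\begin{align}
p \leq 2r \exp\left( - \frac{M \beta^{2J}}{4r} \right).
\end{align}
Let $M$ be the least multiple of $2r$ for which this bound is at most $(\varepsilon/4r)^2$. Note that $M$ does not depend on the $\delta_j$. Once the receiver decrypts, the overall channel is a Pauli channel that is the identity with probability $1-p$. Its diamond distance from the identity is at most $2p \leq \varepsilon$. Its coherent information is at least $r - h(p) - 2rp \geq r - \varepsilon$. This proves the first part of the theorem.

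\subsection{Choosing the sizes}

Put $\varepsilon_0 = \varepsilon/(J+3)$ and $b_0 = r + MJ$. For $j = 1, \dots, J$ in turn, set
\begin{align} \label{eq:delta}
\delta_j = \frac{\varepsilon_0}{M + b_{j-1}},
\end{align}
and take $\mathcal{H}_j$, $\mathcal{O}_j$, $t_j$ and $\mathcal{L}_j$ from Theorem~\ref{thrm:lock} with parameter $\delta_j$. Then define $b_j$ to be $b_{j-1}$ plus the logarithm of the output dimension of
\begin{align}
\big( \mathcal{L}_j \otimes \mathcal{O}_j \otimes \mathcal{H}_j^{\otimes t_j} \big)^{\otimes M}.
\end{align}
Each step increases the sizes polynomially, which proves the last sentence of Theorem~\ref{thrm:main}.

For the rest of the proof we consider $n$ uses of the channels together with a reference $W$, and abbreviate
\begin{align}
x = n + \log d_W .
\end{align}
Register names now refer to all $n$ uses. Thus $L_j$ denotes the outputs of all $Mn$ locks of size $j$, $G_j$ denotes those of the openers, and $X_j = L_j G_j$. The meanings of $X_{<j}$ and $X_{>j}$ are the obvious ones.

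\begin{lemma}[Larger pairs carry little information] \label{lem:larger}
Let $0 \leq j \leq J$, and let $W'$ be any reference with $\log d_{W'} \leq n b_j + \log d_W$. Apply the locks and openers of sizes greater than $j$ to an arbitrary joint state of their inputs and $W'$. If every one of these locks is followed by $\mathcal{P}$, then
\begin{align} \label{eq:larger1}
\Delta(X_{>j}|W') \leq J \varepsilon_0 x .
\end{align}
Without the dephasing,
\begin{align} \label{eq:larger2}
\Delta(X_{>j}|W') \leq J \varepsilon_0 x + MJn .
\end{align}
\end{lemma}
\begin{proof}
Expand by rule 1 in order of increasing size. The term for $X_i$ is conditioned on $W' X_{j+1} \cdots X_{i-1}$, whose dimension has logarithm at most $n b_{i-1} + \log d_W$. By property (b) and (\ref{eq:delta}), that term is at most
\begin{align}
\delta_i \left( Mn + n b_{i-1} + \log d_W \right) \leq \varepsilon_0 x .
\end{align}
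This proves (\ref{eq:larger1}). There are at most $MJn$ locks, and by rule 5 dephasing one of them lowers the deficit by at most one.
\end{proof}

\subsection{Forgetfulness with one channel missing}

If $T$ and $D'$ are ignored, the random strings $\theta_j$ simply dephase all the locks. Taking $j=0$ in (\ref{eq:larger1}), we find that even when every channel is present,
\begin{align} \label{eq:silent}
\Delta(X_1 \cdots X_J | W) \leq J \varepsilon_0 x .
\end{align}
Discarding output registers cannot increase the deficit, so the same bound holds for any subset of these registers. This deals with the case in which $\mathcal{M}_0$ is missing.

Suppose instead that $\mathcal{M}_j$ is missing for some $j \geq 1$. The output consists of $T$, $D'$ and $X = X_{<j} L_j X_{>j}$. In view of rule 1 and (\ref{eq:silent}), it is enough to prove that
\begin{align} \label{eq:goal}
\Delta(TD' | XW) \leq 3 \varepsilon_0 x .
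\end{align}

Let $\omega$ be the state of $DXW$ after the locks and openers have acted but before steps 2 to 4 of $\mathcal{M}_0$, and let $\mathcal{F}$ be the channel that carries out those steps in all $n$ uses. Put $W_1 = W D X_{<j}$. We compare $\omega$ with the state
\begin{align}
\omega' = \sigma^{L_j} \otimes \omega^{W_1 X_{>j}}
\end{align}
in which the locks of size $j$ are blank. The blank state commutes with $Z$, so in $\mathcal{F}(\omega')$ the strings $\theta_j$ affect only $T$. This makes $T$ uniform and independent of everything else. The keys $k$ then affect only $D'$, which they completely depolarise. Therefore $\mathcal{F}(\omega') = \sigma^{TD'} \otimes \xi^{XW}$ for some state $\xi$. By rule 4 and data processing,
\begin{align} \label{eq:reduce}
\Delta(TD'|XW)_{\mathcal{F}(\omega)} \leq D(\omega \| \omega') = \Delta(L_j | W_1 X_{>j})_\omega .
\end{align}

Now recall that $\mathcal{L}_j = \Sel_{t_j}(\mathcal{H}_j)$. Let $A$ be the output obtained by applying $\mathcal{H}_j$ to all $M n t_j$ of the available inputs. By Lemma~\ref{lem:sampling} and rules 1 and 2,
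\begin{align} \label{eq:split}
t_j \, \Delta(L_j | W_1 X_{>j})_\omega \leq \Delta(A | W_1 X_{>j}) \leq \Delta(A X_{>j} | W_1) = \Delta(A|W_1) + \Delta(X_{>j} | A W_1).
\end{align}
Since $\log d_{W_1} \leq n b_{j-1} + \log d_W \leq b_{j-1} x$, property (a) and rule 2 give
\begin{align}
\Delta(A|W_1) \leq \delta_j M n t_j + 2 b_{j-1} x .
\end{align}
The definition of $b_j$ ensures that $AW_1$ is small enough to serve as $W'$ in Lemma~\ref{lem:larger}. Using $J\varepsilon_0 \leq 1 \leq M$ and $MJ \leq b_{j-1}$, we obtain
\begin{align}
\Delta(X_{>j} | A W_1) \leq J \varepsilon_0 x + MJn \leq (M + b_{j-1}) x .
\end{align}
Substitute these two bounds into (\ref{eq:split}) and divide by $t_j \geq 1/\delta_j$. Together with (\ref{eq:reduce}), this yields
\begin{align}
\Delta(TD'|XW) \leq \delta_j \left( 2M + 3 b_{j-1} \right) x \leq 3 \varepsilon_0 x ,
\end{align}
which is (\ref{eq:goal}). The deficit of the entire output given $W$ is thus at most $(J+3)\varepsilon_0 x = \varepsilon (n + \log d_W)$. With (\ref{eq:capacity}), this completes the proof of Theorem~\ref{thrm:main}. \qed

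\section{Summary of results} \label{sec:summary}

We introduced stable forgetfulness, which limits what a channel reveals over any number of uses in terms of the size of the reference system. It led to the following conclusions.
\begin{itemize}
\item For every $J$, $r$ and $\varepsilon>0$ there are $J+1$ explicit channels that jointly transmit $r$ qubits with error $\varepsilon$, although any $J$ of them have classical capacity at most $\varepsilon$.
\item In the same approximate sense, the useful subsets of a collection of channels can form any nontrivial access structure. One collection does this simultaneously for the classical, private and quantum capacities.
\item No finite list of nonnegative additive resources orders channels by any of these capacities.
\end{itemize}

\section{Discussion} \label{sec:discussion}

\subsection{Decompositions and superactivation}

The suggestion in~\cite{HP} was that superactivating channels contribute distinct capabilities, much as ebits and zero-bits do. Our channels fit that description: each opener provides something that no amount of the others can replace, except at a negligible rate. What does not carry over from (\ref{eq:HP}) is that the capabilities can be listed. Two coordinates describe every combination of qubits, ebits, cobits and $\alpha$-bits, whereas Theorem~\ref{thrm:nolist} rules out any finite set of nonnegative additive coordinates for ordering noisy channels. We should also stress that (\ref{eq:all}) is only an inequality. Our channels are much larger than the $r$ qubits they transmit, and we make no claim of reversibility.

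\subsection{Composing zero-bit codes}

The results can also be read from the side of the environment. By the subspace decoupling duality of~\cite{HP}, the complement of an $\varepsilon$-stably forgetful channel can be approximately corrected on every subspace of dimension $k$, provided that $\varepsilon(1 + \log k)$ is small. The complements of $\mathcal{M}_0, \dots, \mathcal{M}_J$ are therefore good zero-bit codes, and so is the product of any $J$ of them. The product of all $J+1$ fails badly: there is an $r$-qubit subspace whose contents pass almost entirely to its environment. Universal subspace error correction can thus survive any prescribed number of tensor products and break down at the next.

\subsection{Other open questions}

\begin{itemize}
\item \textbf{Exact zeros.} The classical capacity of the unauthorised sets cannot vanish in general, but their quantum and private capacities might. We have shown only that these are at most $\varepsilon$. Can every nontrivial access structure be realised with the unauthorised sets having exactly zero quantum capacity?
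\item \textbf{Rates.} The function $(n_1, \dots, n_N) \mapsto C(\bigotimes_i \mathcal{N}_i^{\otimes n_i})$ is nonnegative, homogeneous and superadditive. Theorem~\ref{thrm:access} controls where it is small, but not its other values. Can every such function be approximated? The natural first target is $\min_i n_i$.
\item \textbf{Smaller examples.} We made no attempt to optimise the polynomials, and their degree grows exponentially with $J$. It would be interesting to know whether the number of qubits transmitted can be proportional to the size of the channels, and whether the effect occurs in any physically motivated model of noise.
\end{itemize}

\end{document}
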